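# THE COMPLEXITY OF THE TIME-INDEXED BOUND FOR THE SINGLE MACHINE SEQUENCING PROBLEM

Claude

*Autonomous unpublished manuscript*

We consider the lower bound given by the time-indexed linear program for minimising a weighted sum of start times on one machine, with the data written in binary. When precedence constraints are added in the usual disaggregated form, computing even the integer part of this bound is EXPTIME-hard. This holds without release dates and when the precedence graph is an out-forest, in which case the integer program can be solved in $O(n\log n)$ steps. Thus the integer program is solvable in polynomial time while its linear programming relaxation, unconditionally, is not.

With release dates and no precedence constraints, deciding whether the bound is at most a given number is NP-complete. There are also instances, with horizon $T$ exceeding any prescribed power of $n$, on which every linear relaxation that is at least as strong for all weights has at least $T/n^4$ inequalities.

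## 1. Introduction

In this paper we determine how hard it is to compute, or to match, the time-indexed bound for single machine sequencing. Dyer and Wolsey [6] compared five relaxations of the problem with release dates. The two strongest, (D) and (E), both have about $nT$ variables, where $n$ is the number of jobs and $T$ is the horizon. The size of (D) is harmless, as it can be solved in $O(n\log n)$ steps. No such short cut was found for (E). They closed by weighing time discretisation against small formulations, in which precedence constraints are easily expressed. One would like to have the strength of (E) without its size.

Relaxation (E) has since been studied by polyhedral methods [20] and by column generation [3], and it and its relatives underlie many approximation algorithms, see [9, 11, 15]. The exact methods take time at least proportional to $T$, and the faster ones give up some accuracy. There is some reason to hope for better. Taken separately, the machine constraints give a shortest path problem [3], and the precedence constraints give a minimum cut problem [16].

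In Sections 2–4 we show that the two families together can simulate any exponential time computation. Our main result, Theorem 4.4, is that the integer part of the bound is EXPTIME-hard to compute, even for out-forests without release dates. For some $\delta>0$ it cannot be computed in time $T^\delta$ times a polynomial in the input length. No complexity assumption is needed. The sequencing problem on the same instances is easy [2, 12].

In Section 5 we return to the original problem with release dates. We show that every bound lying between that of (E) and the optimum is NP-hard to compute. We also show that, in the worst case, (E) has minimum size up to a factor $O(n^5)$ among the linear relaxations that are at least as strong for all weights.

The closest earlier results that we know concern other relaxations. Dollevoet, Munari and Spliet [5] prove that the set partitioning bound for vehicle routing is NP-hard to compute. Průša and Werner [18] prove that several relaxations of polynomial size are as hard as general linear programming. Neither result makes a relaxation harder than the problem it relaxes. The idea of storing the memory of a computation in the binary digits of a time value appears in the countdown games of Jurdziński, Laroussinie and Sproston [13]. To obtain a gap we use the interactive proofs of Fortnow and Lund [8] and of Goldwasser, Kalai and Rothblum [10].

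## 2. The time-indexed relaxation

Each of $n$ jobs $j$ has an integer release date $r_j\ge0$, processing time $p_j>0$ and weight $w_j>0$. An acyclic set $A$ of arcs is given, where $(i,j)\in A$ means that $i$ must finish before $j$ starts. It is an *out-forest* if at most one arc enters each job. We write $z$ for the minimum of $\sum_jw_jt_j$ over the start times $t_j$ of nonpreemptive schedules. All numbers are written in binary.

Put $P=\sum_jp_j$ and take the standard horizon $T=\max_jr_j+P$. There is a variable $x_{j\tau}\ge0$ for $r_j\le\tau\le T-p_j$, and $x_{j\tau}=0$ for all other integers $\tau$.

**Notation.** (i) $X_j(\tau)=\sum_{s\le\tau}x_{js}$ and $t_j=\sum_\tau\tau x_{j\tau}$.

(ii) The *load* at time $\tau$ is $\sum_j[X_j(\tau)-X_j(\tau-p_j)]$.

Relaxation (E) is to find $z^E=\min\sum_jw_jt_j$ subject to

$$\sum_\tau x_{j\tau}=1,\qquad\text{for all }j,\tag{1a}$$

$$\sum_j[X_j(\tau)-X_j(\tau-p_j)]\le1,\qquad\text{for }0\le\tau<T,\tag{1b}$$

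$$X_j(\tau)\le X_i(\tau-p_i),\qquad\text{for }(i,j)\in A\text{ and all }\tau.\tag{1c}$$

The constraints (1c) are the disaggregated precedence constraints of [4, 11]. The integer solutions of (1) are exactly the schedules that end by time $T$.

**Lemma 2.1.** *Let $x$ be feasible in (E).*

(i) *$\sum_jp_jt_j\ge\sum_{i<j}p_ip_j$, with equality if and only if the load is $1$ at times $0,\dots,P-1$.*

(ii) *$0\le X_i(\tau-p_i)-X_j(\tau)\le t_j-t_i-p_i$ for $(i,j)\in A$ and all $\tau$.*

**Proof.** (i) The loads lie in $[0,1]$ and add up to $P$. Multiplying the load at $\tau$ by $\tau$ and summing gives $\sum_j[p_jt_j+p_j(p_j-1)/2]$. This is at least $P(P-1)/2$, with equality exactly in the stated case.

(ii) The differences are nonnegative by (1c), and their sum over $\tau$ is $t_j-t_i-p_i$. □

Until Section 5 all release dates are zero. Then $T=P$, and every feasible $x$ has load $1$ throughout $[0,T)$. Given $A'\subseteq A$, define

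$$w_j=np_j+|\{i:(i,j)\in A'\}|-|\{i:(j,i)\in A'\}|,\qquad K=n\sum_{i<j}p_ip_j+\sum_{(i,j)\in A'}p_i.\tag{2}$$

These weights are positive, and by Lemma 2.1

$$\sum_jw_jt_j=K+\Delta(x),\qquad\text{where }\ \Delta(x)=\sum_{(i,j)\in A'}(t_j-t_i-p_i)\ge0.\tag{3}$$

So (E) minimises the total waiting time on the arcs of $A'$.

**Example 2.2.** Take five unit jobs and $A=A'=\{(1,2),(1,3)\}$. Then $w=(3,6,6,5,5)$ and $K=52$. In a schedule, one of jobs 2 and 3 must wait, and $z=53$. In (E) we can start job 1 with mass $\frac12$ at each of the times 0 and 2, start both successors one unit later, and fill the remaining capacity with jobs 4 and 5. Hence $z^E=52$.

In this example jobs 1, 2 and 3 act as a single job that needs first one and then two units of capacity. The next section uses such varying requirements to carry information.

## 3. Representing shift systems by out-forests

A *pattern* is a function $\pi(k,c)\in\{-2,\dots,2\}$ of a *position* $k\in\mathbb Z$ and a *channel* $c\in\{1,\dots,m-2\}$. Its shift by $u$ is $\pi^u(k,c)=\pi(k-u,c)$. We write $\langle\Phi,\pi\rangle=\sum_{k,c}\Phi(k,c)\pi(k,c)$.

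**Definition 3.1.** A *shift system* consists of a power of two $L$ and patterns $\pi_0,\dots,\pi_M$ that vanish outside $0\le k<L$. It is given by listing the nonzero entries, with $L$ and the positions in binary.

It is *solvable* if there are numbers $y_a(u)\ge0$ such that

$$\pi_0+\sum_{a=1}^M\sum_{u=0}^{L-1}y_a(u)\pi_a^u=0,\qquad\sum_{u=0}^{L-1}y_a(u)\le1\quad\text{for }a=1,\dots,M.\tag{4}$$

It is *refutable* if there is a function $\Phi(k,c)\in[-1,1]$, vanishing outside $0\le k<L$, such that

$$\langle\Phi,\pi_0\rangle\le-1/L,\qquad\langle\Phi,\pi_a^u\rangle\le0\quad\text{for }a=1,\dots,M,\ u\in\mathbb Z.\tag{5}$$

We now construct a sequencing instance from a shift system. Put

$$H=Lm,\qquad W=4H,\qquad h=6(M+1).$$

Starting at 0, we divide time into *periods* of length $m$, and also into *slots* of length $W$.

For a pattern $\pi$, set $\pi(k,0)=\pi(k,m-1)=0$ and define

$$f_\pi(\tau)=\begin{cases}1,&0\le\tau<H,\\ 3+\pi(k,c),&\tau=H+km+c,\ \ 0\le k<L,\ \ 0\le c<m,\\ 0,&\text{otherwise.}\end{cases}$$

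The *block* of $\pi$ is the following out-tree. Divide $[0,2H)$ into maximal intervals on which $f_\pi$ is constant. For an interval on which the value is $v$, create $v$ jobs whose processing time is the length of the interval, and mark one of them. The marked job is the parent of all jobs of the next interval. The root of the block has length $H$. If the root starts at 0 and no job waits after its parent, then $f_\pi(\tau)$ jobs are running at time $\tau$.

The instance has the following jobs:

(a) two jobs $\rho$ and $\sigma$ of length $W$;

(b) for $a=0,\dots,M$, the block $B_a$ of $\pi_a$ and the block $\bar B_a$ of $-\pi_a$;

(c) *fillers*, namely $16h^2$ jobs of length $m$, and $8h^2$ jobs of each of the lengths $2m,4m,\dots,W$.

Job $\rho$ is the parent of every filler and of the root of every $B_a$. The last marked job of $B_0$ is the parent of the root of every $\bar B_a$. Job $\sigma$ meets no arc. This defines an out-forest $A$. Let $A'$ consist of the arcs inside blocks and the arc from $\rho$ to the root of $B_0$, and take the weights (2).

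The construction takes polynomial time. As $B_a$ and $\bar B_a$ have total length $2W$, we have

$$T=(16h^2+2M+4)W.\tag{6}$$

To *place* a block at time $s$ with mass $\mu$ means to start mass $\mu$ of its root at $s$, and mass $\mu$ of each of its other jobs without waiting. We use the same word for single jobs.

**Proposition 3.2.** *If the shift system is solvable, there is a feasible $x$ with $\Delta(x)=0$.*

**Proof.** Take $y$ as in (4), and set $y_0(0)=1$ and $y_0(u)=0$ for $u\ne0$. Group the first $4h$ slots into $h$ rounds of four slots. In every round make the following placements.

(i) Place $\rho$ at the beginning of the first slot with mass $1/h$.

(ii) For all $a\ge0$ and $u$, place $B_a$ at distance $um$ from the beginning of the second slot with mass $y_a(u)/h$.

(iii) Do the same with $\bar B_a$ in the third slot.

(iv) Place both $B_a$ and $\bar B_a$ at the beginning of the fourth slot, each with mass $(1-\sum_uy_a(u))/h$.

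Every placement stays within its slot. Every block receives mass exactly $1/h$ in each round, and there is no waiting on $A'$. Within a round, $\rho$ finishes before any $B_a$ starts, and $B_0$ finishes before any $\bar B_a$ starts. So (1a) and (1c) hold for these jobs.

The contributions of the patterns to the load cancel. This follows from (4) in (ii) and (iii), and is immediate in (iv). Thus each placed block may be counted as one interval of length $2H$ and two intervals of length $H$. In each slot the load is therefore a nonnegative combination of indicator functions of intervals made of whole periods. The coefficients add up to at most $6(M+1)/h=1$.

Fill the very first slot by placing $\sigma$ with mass $1-1/h$. In each of the other $4h-1$ slots, consider each interval in turn, with coefficient $\mu$ say. Cover the parts of the slot to its left and right by fillers of mass $\mu$, following the binary expansions of their lengths in periods. The load in the slot is now constant and at most 1. Raise it to 1 with fillers of length $W$.

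This uses mass at most 2 of each filler length per slot, and hence at most $8h$ in all. Share it equally among the fillers of that length. Each filler has then been used with mass at most $1/h$, and never before time $W$. Since $X_\rho(0)=1/h$, this respects (1c).

The first $4h$ slots are now full, and all of $\rho$ has finished. Let $e_j$ be the unused mass of $j$, where $j$ is $\sigma$ or a filler. Then $\sum_je_jp_j=T'$, where $T'=T-4hW$ is a positive multiple of $W$, and so of each such $p_j$. Place $j$ with mass $e_jp_j/T'$ at each of the times $4hW,4hW+p_j,\dots,T-p_j$. This uses mass $e_j$ and adds the constant load $e_jp_j/T'$. These loads sum to 1, so $x$ is feasible. □

**Proposition 3.3.** *If the shift system is refutable, then $\Delta(x)\ge T^{-5}$ for every feasible $x$.*

**Proof.** Write $\Delta=\Delta(x)$. As $n\le T$, we may assume that $n\Delta\le1$.

Call the components of the graph with arc set $A'$ *pieces*. They are $\sigma$, the fillers, the blocks other than $B_0$, and the piece formed by $\rho$ and $B_0$. For a piece $C$, let $f_C(\tau)$ be the number of its jobs running at $\tau$ if its root starts at 0 and no job waits. Let $x_{Cs}$ be the variable of its root for time $s$, and put

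$$\Lambda(\tau)=\sum_C\sum_sx_{Cs}f_C(\tau-s).$$

Suppose that job $j$ belongs to a piece with root $i$, and starts $o_j$ units after $i$ when no job waits. Adding Lemma 2.1(ii) along the path from $i$ to $j$ gives $0\le X_i(\tau-o_j)-X_j(\tau)\le\Delta$. So the contributions of $j$ to $\Lambda$ and to the true load differ by at most $\Delta$. Hence

$$|\Lambda(\tau)-1|\le n\Delta,\qquad\text{for }0\le\tau<T.\tag{7}$$

*Step 1: the first placement of $\rho$.* Put $\eta=x_{\rho0}$. All jobs except $\rho$ and $\sigma$ are descendants of $\rho$, so $x_{\sigma0}=1-\eta$. These two placements fill $[0,W)$. Hence nothing starts strictly between 0 and $W$, and $\sum_jx_{jW}=1$.

For $j\ne\rho$ we have $x_{jW}\le\eta$, by (1a) if $j=\sigma$ and by (1c) otherwise. Thus $x_{\rho W}\ge1-n\eta$. On the other hand, $3x_{\rho W}\le\Lambda(2W+H)\le2$ by (7). It follows that

$$\eta\ge\frac1{3n}.\tag{8}$$

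*Step 2: starts inside a period.* A job whose length is not a multiple of $m$ is a proper descendant of the root of a block. It therefore cannot start before $W+H$. Since the true load is constant, whenever positive mass starts at a time $\tau>0$, positive mass also finishes at $\tau$. By induction, every start at a time $\tau\le W+H$ is at a multiple of $m$.

Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ collects the terms in which $m$ divides $s$. Every piece satisfies $f_C(km)=f_C(km+m-1)$ for all integers $k$, and so does $\Lambda'$. By (7),

$$\Lambda''(km+m-1)\le\Lambda''(km)+2n\Delta.$$

Consider the $6L$ periods of $[0,W+2H)$. A nonzero term of $\Lambda''$ has $s>W+H$, so on these periods it involves only arguments of $f_C$ below $H$. In that range $f_C$ jumps only at multiples of $m$. The term thus has no jump from one period to the next, and at most one jump inside a period. Consequently, for $0\le k<6L$ and $0\le c<m$,

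$$\Lambda''(km)=\Lambda''(km-1),\qquad\Lambda''(km+c)\le\Lambda''(km)+\Lambda''(km+m-1).$$

Starting from $\Lambda''(-1)=0$, we find that $\Lambda''$ is at most $12nL\Delta$ at both ends of each of these periods, and at most $24nL\Delta$ inside them. With (7) this gives

$$|\Lambda'(\tau)-1|\le25nL\Delta,\qquad\text{for }0\le\tau<W+2H.\tag{9}$$

*Step 3: recovering the patterns.* For $0\le k<L$ and a channel $c$, put

$$R(k,c)=\Lambda'(W+H+km+c)-\Lambda'(W+H+km).$$

The fillers and $\sigma$ contribute nothing to this difference. Neither do the blocks $\bar B_a$, which cannot start before $W+2H$. A placement of the piece containing $\rho$ at a time $s\ge W$ has not yet reached its pattern. By Step 1, the only other placement of that piece is at $s=0$. Finally, the blocks $B_a$ cannot start before $W$. Therefore

$$R(k,c)=\eta\,\pi_0(k,c)+\sum_{a=1}^M\sum_{u\ge0}x_{B_a,W+um}\,\pi_a^u(k,c).$$

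Take $\Phi$ as in (5). It vanishes outside $0\le k<L$, so $\langle\Phi,R\rangle\le-\eta/L$. By (9), each of the fewer than $Lm$ entries of $R$ has absolute value at most $50nL\Delta$. Using (8),

$$\frac1{3nL}\le50nL^2m\Delta.$$

Now $150L^3m\le T^3$ by (6), and $n\le T$. Hence $\Delta\ge T^{-5}$. □

## 4. The bound with precedence constraints

It remains to show that solvable and refutable systems are hard to tell apart. A direct simulation of a Turing machine can magnify errors at each of exponentially many steps, which would leave too small a gap. We simulate the verifier of an interactive proof instead.

**Definition 4.1.** A *program* has $\kappa$ bits of memory, numbered $0,\dots,\kappa-1$ and regarded as an integer in $[0,2^\kappa)$. It has a finite set of *lines*, including an initial line *start* and terminal lines *accept* and *reject*. Each nonterminal line $\ell$ has successors $\ell_0,\ell_1$ and is of one of three kinds.

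(i) At a *choice*, a player who sees the whole history selects a successor.

(ii) At a *coin*, a successor is selected uniformly at random.

(iii) A *test* specifies an index $i$ and bits $e_0,e_1$. If bit $i$ of the memory equals $\beta$, it is replaced by $e_\beta$ and control passes to $\ell_\beta$.

We require every run from *start* with memory 0 to stop within $2^{\kappa-1}$ steps, with memory 0. The *value* of the program is the largest probability with which the player can make such a run reach *accept*.

We use the following theorem of Goldwasser, Kalai and Rothblum [10]. *Every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time.* Here members of the language are accepted with probability at least $\frac23$ for some prover, and other words with probability at most $\frac13$ for every prover. (For EXPTIME-hardness alone, the earlier theorem of Fortnow and Lund [8] would suffice. It gives public-coin verifiers for EXPTIME that use polynomial space and exponential time.)

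**Lemma 4.2.** *Let $\mathcal L$ be a language decidable in time $2^{O(|v|)}$ on words $v$. Given $v$, one can construct in polynomial time a program with $\kappa=O(|v|)$ whose value is at least $\frac23$ if $v\in\mathcal L$, and at most $\frac13$ otherwise.*

**Proof.** Padding each word to a suitable length $2^{O(|v|)}$ gives a language in P. Simulate its verifier, storing only $v$ and the position of the input head in place of the padded word. The resulting machine uses space $O(|v|)$ and time $2^{O(|v|)}$. We may suppose that it has one binary tape, begins by writing $v$, and ends by erasing the tape.

Take the tape as memory, and a line for each pair of a state and a head position. Receiving a bit from the prover is a choice, drawing a random bit is a coin, and an ordinary step is a test. Since the coins are public, strategies of the player correspond to provers. Adding $O(|v|)$ unused bits gives the bound on the number of steps. □

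**Proposition 4.3.** *From a program one can construct in polynomial time a shift system with $L=2^{\kappa+3}$ that is solvable if the value is at least $\frac23$, and refutable if the value is at most $\frac13$.*

**Proof.** We allow negative positions for the moment. The channels are the lines, symbols $d_0,\dots,d_\kappa$ and $o$, and the triples $(i,\beta,j)$ with $0\le i<\kappa$, $\beta\in\{0,1\}$ and $1\le j\le\kappa$. We read $(i,\beta,0)$ as $o$. Let $[k,c]$ be the pattern with a single entry 1 at $(k,c)$. We think of positive entries as supplies and of negative entries as demands.

Put $\pi_0=[0,o]+[0,d_0]$. The other patterns are:

(a) $[0,d_{j+1}]-2[0,d_j]$ for $0\le j<\kappa$, and $2[0,\mathit{start}]-[0,\mathit{accept}]-[0,d_\kappa]$;

(b) $[0,\ell_\beta]-[0,\ell]$ for each choice $\ell$ and $\beta\in\{0,1\}$, and $[0,\ell_0]+[0,\ell_1]-2[0,\ell]$ for each coin $\ell$;

(c) $[(e_\beta-\beta)2^i,\ell_\beta]-[0,\ell]-[0,(i,\beta,\kappa)]$ for each test $\ell$ with data $i,e_0,e_1$ and each $\beta\in\{0,1\}$;

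(d) $[\gamma2^j,(i,\beta,j+1)]-[0,(i,\beta,j)]$ for all $i,\beta$, all $0\le j<\kappa$ and $\gamma\in\{0,1\}$, with the restriction that $\gamma=\beta$ when $j=i$;

(e) $-[0,o]$, $-[0,\mathit{accept}]$ and $-[0,\mathit{reject}]$.

Regard each shift of a pattern (d) as an arc from its negative entry to its positive entry. In the resulting graph, $(k,(i,\beta,\kappa))$ is reachable from $(0,o)$ if and only if $0\le k<2^\kappa$ and bit $i$ of $k$ equals $\beta$.

*Suppose the value is at least $\frac23$.* Use the patterns (a), unshifted, with coefficients $2^{-j-1}$ and $2^{-\kappa}$ respectively. Together with $\pi_0$ they leave a supply of 1 at $(0,o)$, a supply of $2^{1-\kappa}$ at $(0,\mathit{start})$, and a demand of $2^{-\kappa}$ at $(0,\mathit{accept})$.

Send the supply at $(0,\mathit{start})$ along the runs of an optimal strategy, in proportion to their probabilities. A step taken with memory $k$ uses the corresponding pattern (b) or (c), shifted by $k$. The extra demand of a test is met from $(0,o)$ along a path of arcs (d).

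Runs have at most $2^{\kappa-1}$ steps. So at most one unit is drawn from $(0,o)$, and the coefficients of each pattern add up to at most 1. At least $\frac23\cdot2^{1-\kappa}>2^{-\kappa}$ units arrive at $(0,\mathit{accept})$. The patterns (e) remove the remaining supplies. All shifts used lie in $[0,2^\kappa)$, so (4) holds.

*Suppose the value is at most $\frac13$.* For a line $\ell$ and $0\le k<2^\kappa$, let $\Phi(k,\ell)$ be the supremum over strategies of the probability of reaching *accept* from $\ell$ with memory $k$. For other $k$ let $\Phi(k,\ell)=0$. Put

$$\Phi(k,d_j)=2^{j-\kappa}\bigl(2\Phi(k,\mathit{start})-\Phi(k,\mathit{accept})\bigr).$$

At a node of the graph of arcs (d), put $\Phi=1$ if the node is not reachable from $(0,o)$, but some node $(k,(i,\beta,\kappa))$ with $|k|\le2^{\kappa+1}$ is reachable from it. Otherwise put $\Phi=0$. Then $|\Phi|\le1$, and

$$\langle\Phi,\pi_0\rangle\le-2^{-\kappa}/3\le-1/L.$$

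The remaining inequalities (5) hold with equality for (a). They hold for (b) by the definition of $\Phi(k,\ell)$, and for (e) because $\Phi\ge0$ on those channels. They hold for (d) because $\Phi=1$ at the head of an arc implies $\Phi=1$ at its tail.

For a pattern (c) shifted by $k$ there are three cases. If $(k,(i,\beta,\kappa))$ is reachable from $(0,o)$, the pattern describes the true step of the program, and its first two terms cancel. If that node is not reachable and $|k|\le2^{\kappa+1}$, the last term contributes $-1$ and the first at most 1. If $|k|>2^{\kappa+1}$, the first term contributes 0. So (5) holds in each case.

All the patterns and $\Phi$ vanish unless $|k|<3\cdot2^\kappa$. Translating them all by $2^{\kappa+2}$ puts them in $0\le k<L$, and preserves (4) and (5). □

**Theorem 4.4.** *Consider instances with zero release dates whose precedence graph is an out-forest.*

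(i) *Deciding whether $z^E\le K$ for a given integer $K$ is EXPTIME-complete. It is EXPTIME-hard even to distinguish $z^E=K$ from $z^E\ge K+1$ when $K\le T^8$.*

(ii) *There is a constant $\delta>0$ such that no deterministic Turing machine computes $\lfloor z^E\rfloor$ in time $T^\delta$ times a polynomial in the input length.*

**Proof.** Writing out (E) and solving it takes exponential time. For hardness, let $\mathcal L$ be decidable in time $2^{O(|v|)}$. Apply Lemma 4.2, Proposition 4.3 and the construction of Section 3 to a word $v$. By (3) and Propositions 3.2 and 3.3, we have $z^E=K$ if $v\in\mathcal L$, and $z^E\ge K+T^{-5}$ otherwise.

By (2), $K\le nT^2/2+nT\le T^3$. Now multiply $K$ and all weights by $T^5$. By padding, $\mathcal L$ can be chosen EXPTIME-complete, and this proves (i).

For (ii), use the time hierarchy theorem to choose $\mathcal L$ decidable in time $O(4^{|v|})$ but not in time $O(2^{|v|})$. By (6), $T\le2^{\lambda|v|}$ for a constant $\lambda$. A machine as in (ii) with $\delta=1/(2\lambda)$ would decide $\mathcal L$ in time $2^{|v|/2}|v|^{O(1)}$, a contradiction. □

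Horn [12] gave a polynomial algorithm for sequencing out-forests with zero release dates, and Adolphson and Hu [2] reduced the work to $O(n\log n)$ arithmetic operations. Hence:

**Corollary 4.5.** *On these instances the optimal value of the integer program (1) is computable in polynomial time, and that of its linear programming relaxation is not, even to within an additive error of $\frac13$. In particular, no polynomial time algorithm always produces a linear program whose value is within $\frac13$ of $z^E$.*

## 5. The bound with release dates

We now take $A=\emptyset$ and allow release dates. This is the model of Dyer and Wolsey. A *pseudo-schedule* is a 0–1 vector $x$ satisfying (1b), so it may repeat or omit jobs. The columns of (1b) have consecutive ones. Hence every feasible solution of (E) is a convex combination of pseudo-schedules, as in [3].

We shall encode a *constraint problem* with $q$ variables taking values in $\{1,\dots,d\}$. It is given by sets of variables $I_1,\dots,I_\nu$, where $I_i=\{i\}$ for $i\le q$, and a list of permitted assignments for each $I_g$. An *item* is a pair of an index $g$ and a permitted assignment for $I_g$. A *solution* $\alpha$ is an assignment whose restriction to every $I_g$ is permitted. It selects $\nu$ items, with incidence vector $\chi^\alpha$.

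The next lemma is a variant of the subset sum encoding of Abboud et al. [1], which also checks consistency by Behrend's convexity argument.

**Lemma 5.1.** *One can compute in polynomial time positive integer item sizes $p_j$ and an integer $b\le(\nu+1)^22^\nu(\nu d+1)^{q+2}$ such that a multiset of items has total size $b$ if and only if it is the set selected by a solution.*

**Proof.** Put $D=\nu d+1$ and $U=(\nu+1)D^{q+2}$. For $g>q$ put $\theta_g=1$. For $i\le q$ put $\theta_i=-|\{g>q:i\in I_g\}|$. For the item $j=(g,\alpha)$ define

$$v_j=\theta_g\sum_{i\in I_g}(\alpha_iD^{i-1}+\alpha_i^2D^q),\qquad p_j=U(2^\nu+2^{g-1})+v_j.$$

Then $|v_j|<D^{q+2}$. Let $b=U((\nu+1)2^\nu-1)$. The items of a solution have $\sum v_j=0$, and so have total size $b$.

Conversely, a multiset of size $b$ has at most $\nu$ items, since each $p_j>U2^\nu$. Thus $|\sum v_j|<U$, and divisibility by $U$ gives $\sum v_j=0$. The sum of the numbers $2^{g-1}$ is then $-1$ modulo $2^\nu$, so it has at least $\nu$ binary ones. Hence there is exactly one item $(g,\alpha^g)$ for each $g$.

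In $\sum v_j$ the coefficient of $D^{i-1}$ is $\sum_g(\alpha_i^g-\alpha_i^i)$, where the sum is over $g>q$ with $i\in I_g$. These coefficients are less than $D$ in absolute value, so they all vanish. The coefficient of $D^q$, which is $\sum_i\sum_g[(\alpha_i^g)^2-(\alpha_i^i)^2]$, therefore vanishes too. Together these equations give $\sum_i\sum_g(\alpha_i^g-\alpha_i^i)^2=0$, so the assignments agree. □

Make each item a job of length $p_j$ with release date 0. Add a job 0 with $r_0=b$ and any length $p_0\ge1$. Put

$$K=b+\sum_{i<j}p_ip_j,\qquad F(t)=t_0+\sum_jp_jt_j-K,$$

where both sums include job 0. For an item $j$ write $\xi_j=X_j(b-1)$.

**Lemma 5.2.** *Every feasible $x$ has $F(t)\ge0$. If $F(t)=0$, then $\xi$ is a convex combination of the vectors $\chi^\alpha$, and*

$$|\xi_j-(1-t_j/p_0)|\le(P-p_0)/p_0\qquad\text{for every item }j.\tag{10}$$

*Each solution $\alpha$ gives a schedule $t^\alpha$ with $F(t^\alpha)=0$ and $\xi=\chi^\alpha$.*

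**Proof.** By Lemma 2.1(i), $F(t)\ge0$, with equality exactly when $x_{0b}=1$ and the load is 1 throughout $[0,P)$. Each pseudo-schedule in a decomposition of such an $x$ has the same two properties. It therefore fills $[0,b)$ exactly with items, and Lemma 5.1 applies.

Mass $\xi_j$ of item $j$ starts in $[0,b)$, and the rest starts in $[b+p_0,P)$. Hence $0\le t_j-p_0(1-\xi_j)\le P-p_0$, which gives (10). To obtain $t^\alpha$, process the items of $\alpha$, then job 0, and then the other items. □

**Theorem 5.3.** *With release dates and no precedence constraints, deciding whether $z^E\le K$ is NP-complete. Computing any number in $[z^E,z]$ is NP-hard, even if only one release date is nonzero.*

**Proof.** Encode graph 3-colouring as a constraint problem, and take the coefficients of $F$ as weights. By Lemma 5.2, $z^E=z=K$ if the graph is colourable, and $z^E>K$ otherwise.

For membership in NP, write (E) as a linear program in the coefficients of the pseudo-schedules. It has $n+1$ equations, so some optimal solution uses at most $n+1$ pseudo-schedules. In each of these, group the copies of jobs according to the latest release date not after their start. Resequence each group from its first start time, without idle time, by nonincreasing $w_j/p_j$, keeping copies of the same job together. This preserves feasibility, and by Smith's rule it does not increase the cost.

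Each pseudo-schedule is now described by at most $n$ start times and $n^2$ multiplicities. From these, its feasibility and cost can be determined in polynomial time. The coefficients are found by solving a linear program of polynomial size. □

Next fix $r$ and $p$. A *linear relaxation* is a polyhedron, in the variables $t$ and any others, whose projection contains the start time vector of every schedule ending by $T$. It is *as strong as* (E) if its bound is at least $z^E$ for every positive weight vector. Its coefficients may depend on $r$ and $p$ in any way, and need not be efficiently computable.

We need a bound for lopsided disjointness matrices. Bounds of this kind are known, see Lee, Raghavendra and Steurer [14, Section 7]. We include a short proof by the hyperplane separation method described in [19]. Let $a=(a_1,\dots,a_q)$ range over tuples of maps $a_i:\{1,\dots,d\}\to\{0,1\}$. For $\alpha\in\{1,\dots,d\}^q$, write $a(\alpha)=\sum_ia_i(\alpha_i)$.

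**Lemma 5.4.** *Fix $q\ge2$ and let $d\to\infty$. Suppose that a matrix $S$ satisfies $0\le S(a,\alpha)-(a(\alpha)-1)^2\le\zeta$ for all $a,\alpha$, where $\zeta=O(1/d)$. If $S$ is a sum of $J$ nonnegative matrices of rank one, then $J=\Omega((d/\ln d)^q)$.*

**Proof.** Put $\ell=\lceil q2^q\ln d\rceil$. Let $V(a,\alpha)$ be $1$ if $a(\alpha)=0$, $-\ell$ if $a(\alpha)=1$, and $0$ otherwise. With $a$ uniformly random, write $V\cdot S=\mathbb E_a\sum_\alpha V(a,\alpha)S(a,\alpha)$. For large $d$,

$$V\cdot S\ge d^q(2^{-q}-\ell\zeta)\ge2^{-q-1}d^q.$$

Let $R$ be the indicator matrix of a rectangle, and regard each of its columns $\alpha$ as the set $\{(i,\alpha_i):1\le i\le q\}$. By the theorem of Erdős and Rado [7], any family of more than $q!\ell^q$ sets of size $q$ contains a sunflower: $\ell$ sets whose pairwise intersections all equal one core. So the columns split into sunflowers and at most $q!\ell^q$ others.

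The sum of $V(a,\alpha)$ over a sunflower is at most $\ell$. It is positive only if $a$ vanishes on the core and no member has $a(\alpha)=1$. The petals are disjoint and nonempty, so this event has probability at most $(1-2^{-q})^\ell\le d^{-q}$. As there are at most $d^q/\ell$ sunflowers, $V\cdot R\le q!\ell^q+1$.

Each rank one summand of $S$ has entries at most $q^2$, and so is $q^2$ times a convex combination of rectangles, the empty one included. Hence $V\cdot S\le Jq^2(q!\ell^q+1)$. □

The last step uses the factorisation argument of Yannakakis [21]. For earlier lower bounds on formulations of knapsack polytopes, see Pokutta and Van Vyve [17].

**Theorem 5.5.** *For every $\gamma>0$ there are arbitrarily large instances, with one nonzero release date and $T\ge n^\gamma$, for which every linear relaxation as strong as (E) has at least $T/n^4$ inequalities.*

**Proof.** Fix an integer $q\ge\max\{2,2\gamma\}$ and let $d$ grow. Take as the sets $I_g$ all singletons and all pairs, with every assignment permitted. Let $p_0=d^{q+7}$. Then

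$$n=\Theta(d^2),\qquad P-p_0=O(d^{q+4}),\qquad T=\Theta(d^{q+7}).$$

In particular $T\ge n^\gamma$ for large $d$, and $\varepsilon=(P-p_0)/p_0=O(d^{-3})$.

Given $a$, assign the coefficient $c_j=-a_i(v)$ to the item that gives variable $i$ the value $v$. Assign $c_j=2a_i(v)a_{i'}(v')$ to the item that gives the pair $i,i'$ the values $v,v'$. Then $1+\sum_jc_j\chi_j^\alpha=(a(\alpha)-1)^2$ for every $\alpha$. Define

$$G_a(t)=1+\sum_{j\ne0}c_j(1-t_j/p_0)+2n\varepsilon+\lambda F(t).$$

By Lemma 5.2, $G_a\ge0$ at each vertex of (E) with $F=0$. For a large integer $\lambda$ it is also nonnegative at the finitely many other vertices, and the coefficient of every $t_j$ is positive. Hence $G_a\ge0$ is valid for every linear relaxation $Q$ as strong as (E).

Put $S(a,\alpha)=G_a(t^\alpha)$. By (10), this exceeds $(a(\alpha)-1)^2$ by an amount between 0 and $4n\varepsilon=O(1/d)$. Suppose that $Q$ has $J$ inequalities. By Farkas' lemma, each $G_a$ is on $Q$ a nonnegative combination of their slacks and the constant 1. Evaluating at a point of $Q$ above each $t^\alpha$ expresses $S$ as a sum of at most $J+1$ nonnegative matrices of rank one.

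Lemma 5.4 now gives $J=\Omega((d/\ln d)^q)$, whereas $T/n^4=O(d^{q-1})$. □

Relaxation (E) itself has at most $(n+1)T$ inequalities, so on these instances its size is within a factor $O(n^5)$ of the minimum.

## 6. Concluding remarks

The two time-indexed relaxations of Dyer and Wolsey have the same size but very different complexity. The horizon can be eliminated from (D). For (E) it cannot be avoided in the worst case, even if we are willing to replace (E) by a stronger linear relaxation. Once the constraints (1c) are added, dropping integrality can turn a polynomially solvable problem into an EXPTIME-complete one.

These results concern large processing times and high accuracy. The relative gap guaranteed by Theorem 4.4 is $T^{-8}$. This excludes algorithms that reach relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, but it leaves room for a polynomial dependence on $1/\varepsilon$. Our construction also relies on jobs with several successors. We do not know whether the bound remains EXPTIME-hard when there are release dates and the precedence graph consists of chains.
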